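# On the Generalization Ability of On-line Learning Algorithms under Adaptive Contamination

Claude

*Autonomous unpublished manuscript*

## Abstract

An adversary inspects an i.i.d. sample of $t$ noise-free examples and rewrites $r$ of them. For binary classes of VC dimension $d\le t$, and for learners that are told $r$, we show that the best risk attainable with confidence $1-\delta\ge 0.95$ is, in the worst case over the class, of order
$$\min\left\{1,\ \frac{d+r+\min\{dr,\sqrt{dr\ln(et/d)}\}+\ln(1/\delta)}{t}\right\}.$$
The same rate holds for binary classes with mistake bound $d$, and for halfspaces of unrestricted dimension with margin $1/\sqrt d$, $d\ge10$. Hence neither the classical lower bound nor the uniform convergence upper bound is tight. When the number of labels is unrestricted, the worst-case rate for mistake bound $d$ becomes $\min\{1,(d(r+1)+\ln(1/\delta))/t\}$. The square root term is attained by weighted majority rules, for which we claim no computational efficiency.

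## 1 Introduction

An on-line algorithm that makes at most $d$ mistakes can be turned into a classifier with risk $O(d/t)$ [19]. Uniform convergence gives only $O((d/t)\ln(et/d))$ for binary labels [25], and it may give nothing when there are many labels [8]. Cesa-Bianchi, Conconi and Gentile [6] developed the on-line route into a general source of data-dependent tail bounds, and observed that the resulting Perceptron bound avoids the logarithms of the uniform analyses. The rate $d/t$ is now known to be attainable for every VC class [10].

Mistake bounds hold on arbitrary sequences, so one might expect this advantage to survive some tampering with the data. We study the question in the model of adaptive contamination, or nasty noise [4], where an adversary sees the whole sample and then replaces $r$ examples. For noise-free binary classification at constant confidence, the classical bounds [13, 4, 25] place the optimal risk between
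$$\Omega\!\left(\frac{d+r}{t}\right)\qquad\text{and}\qquad O\!\left(\frac{dL+r}{t}\right),\qquad\text{where } L=\ln\frac{et}{d}.$$
Voting over disjoint blocks of the sample gives a further upper bound $O(d(r+1)/t)$ [18, 11]. Against an oblivious adversary, which moves the distribution by $r/t$ in total variation before the sample is drawn, the lower bound is attained by optimal agnostic learners [21].

Less is known about adaptive adversaries. Larsen, Pabbaraju and Shetty [16] showed that the known optimal learners can lose their optimality when examples are inserted adaptively, even with correct labels. Blanc and Valiant [3] reduce adaptive adversaries to oblivious ones, at a cost in sample size that grows with the domain. The two kinds of adversary are separated for distribution learning in [17]. A different question, how to reach the optimal limiting error efficiently, is studied in [14].

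In this paper we determine the optimal risk up to constant factors, for noise-free data and a known bound $r$. For the hardest binary classes of VC dimension $d$, or of mistake bound $d$, it is of order
$$\Phi=\min\left\{1,\ \frac{d+r+\min\{dr,\sqrt{drL}\}+\ln(1/\delta)}{t}\right\}\tag{1}$$
whenever $t\ge d$ and $\delta\le1/20$ (Theorem 8). The same holds for halfspaces of unrestricted dimension with margin $\gamma$, where $d=1/\gamma^2\ge10$. The new term $\sqrt{drL}/t$ is the geometric mean of the contamination rate and the uniform convergence rate.

With unrestricted labels the damage is much greater (Theorem 9). There are problems on which the multiclass Perceptron makes $O(d)$ mistakes, and yet rewriting an $O(1/d)$ fraction of the sample forces constant risk on every learner, however large $t$ is.

Our upper bounds are data-dependent, and in that form they hold for arbitrary distributions (Theorems 2, 4 and 5). The main learner runs Weighted Majority [20] on random halves of the sample and takes a vote. Its analysis rests on the fact that exponential weights limit how much information the rewritten examples can carry about the others.

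Several ingredients come from earlier work. Votes over subsamples appear in [23, 10, 15, 1], and sorting examples by how often they are misclassified is an idea of [1]. An inequality like (2) below is proved for empirical risk minimizers on random halves in [21]. Reference distributions that are symmetric in a double sample are used in [5].

## 2 Preliminaries and notation

An *example* is a pair $z=(x,y)\in\mathcal X\times\mathcal Y$. The *clean sample* $S=(Z_1,\dots,Z_t)$ is drawn i.i.d. from an unknown distribution $P$, and the *risk* of a hypothesis $h$ is $\mathrm{er}(h)=P(h(X)\ne Y)$. We call $P$ *realizable* by a class $\mathcal H$ if some member of $\mathcal H$ has zero risk. A class has *mistake bound* $d$ if some deterministic on-line algorithm errs at most $d$ times on every sequence labeled by a member of the class. A binary class with mistake bound $d$ has VC dimension at most $d$.

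An *$r$-corruption* of $S$ is any sequence $T$ of $t$ examples that differs from $S$ in at most $r$ positions. The adversary knows $P$, $S$ and the learning rule, and it may randomize. The learner sees only $T$. It may also randomize, and it may output any hypothesis.¹ We write $[t]=\{1,\dots,t\}$ and $L=\ln(et/d)$, so that $dL\le t$. The letters $c,C$ denote positive absolute constants whose values may change. We make the usual measurability assumptions.

The *vote* of a distribution over hypotheses predicts a label of largest probability. If the vote errs on an example, then a hypothesis drawn from the distribution errs on it with probability at least $1/2$.

A *bagging rule* assigns to each sequence $T$ and each $B\subseteq[t]$ a distribution $\mu_B^T$ over hypotheses. Let $\mu^T$ be the average of $\mu^T_B$ over all $2^t$ sets $B$. The output of the rule is the vote $\widehat h_T$ of $\mu^T$. We denote by $p(z)$ the probability that $h\sim\mu^T$ errs on $z$, and by $p_i$ the value of $p$ at the $i$-th example of $T$.

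Let $S'=(Z_1',\dots,Z_t')$ be an independent copy of $S$. We denote by $\nu_B^T$ the law of the binary vector that records the errors of $h\sim\mu_B^T$ on the pairs $(Z_i,Z_i')$, $i\notin B$. A distribution $\pi_B$ on such vectors, depending on $(S,S')$, is *symmetric* if, for each $i\notin B$, exchanging $Z_i$ with $Z_i'$ only exchanges the two corresponding coordinates.

Both of our weighted majority bounds derive from the following lemma.

**Lemma 1** *Fix $r$ and a bagging rule. Suppose that there are $a,b\ge0$ and, for each $B$, a symmetric $\pi_B$ and a positive function $R_B$ of $(S,S')$ such that $\mathbb E R_B\le e^a$ and*
$$\nu_B^T\le e^b R_B\,\pi_B\qquad\text{for every $r$-corruption $T$ of $S$.}$$
*Then the following holds with probability at least $1-\delta$ over $S$. For every $r$-corruption $T$ and every $N\ge1$ such that*
$$\sum_{i\in D}p_i\le N+\sqrt{N|D|}\qquad\text{for all }D\subseteq[t],\tag{2}$$
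*we have*
$$\mathrm{er}(\widehat h_T)\le \frac Ct\left(N+a+b+r+\ln\frac2\delta\right).$$

*Proof.* Let $B_1,B_2,B_3$ be independent uniform subsets of $[t]$, and let $O$ be the complement of their union. Given three error vectors, one for each $B_j$, let $w$ count the indices $i\in O$ at which all three record an error on $Z_i$. Define $w'$ in the same way from $Z_i'$. Let $\Xi$ be the expectation of $(3/2)^{w'}2^{-w}$ under $\pi_{B_1}\otimes\pi_{B_2}\otimes\pi_{B_3}$.

We first show that $\mathbb E\,\Xi\le1$. Fix the sets $B_j$, and exchange $Z_i$ with $Z_i'$ with probability $1/2$, independently for each $i\in O$. This preserves the law of $(S,S')$. By symmetry, it amounts to keeping the distributions $\pi_{B_j}$ and exchanging coordinates of the vectors. An index counted in exactly one of $w,w'$ then contributes a factor with mean $(3/2+1/2)/2=1$. Every other index contributes $1$ or $3/4$.

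By Markov's inequality, with probability at least $1-\delta$ the sample $S$ satisfies
$$\mathbb E[\Xi\mid S]\le 2/\delta\qquad\text{and}\qquad \mathbb E[R_{B_1}\mid S]\le 2e^a/\delta .$$
Fix such an $S$ and any $r$-corruption $T$. Draw $h_j\sim\mu^T_{B_j}$ independently, and from now on compute $w,w'$ from the errors of $h_1,h_2,h_3$. Conditionally on $S'$ and the sets $B_j$, Jensen's inequality and the assumed domination bound the mean of $w'\ln\frac32-w\ln2$ by
$$3b+\sum_{j=1}^3\ln R_{B_j}+\ln\Xi .$$
Averaging over $S'$ and the sets, and using Jensen's inequality again, we get
$$\mathbb E[w']\ln\tfrac32\le \mathbb E[w]\ln2+3a+3b+4\ln\tfrac2\delta .\tag{3}$$

We now bound $\mathbb E[w]$ from above. The hypotheses $h_j$ are independent with law $\mu^T$, so $\mathbb E[w]\le r+\sum_ip_i^3$. Sort the $p_i$ in decreasing order. Applying (2) to the $n$ largest shows that $p_n\le2\sqrt{N/n}$ for $n\ge N$. Hence
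$$\sum_ip_i^3\le\lceil N\rceil+8N^{3/2}\sum_{n>\lceil N\rceil}n^{-3/2}\le18N .$$

Finally we bound $\mathbb E[w']$ from below. Let $q$ be the $P$-probability that $h_1,h_2,h_3$ all err. Then $\mathbb E[q]=\mathbb E[p(Z)^3]\ge\mathrm{er}(\widehat h_T)/8$. The size of $O$ is binomial with parameters $t$ and $1/8$, so Chebyshev's inequality gives $\mathbb P(|O|<t/16)\le28/t$. Since $S'$ is independent of the sets and the hypotheses,
$$\mathbb E[w']=\mathbb E\big[|O|\,q\big]\ge\frac t{16}\left(\mathbb E[q]-\frac{28}t\right)\ge\frac{t\,\mathrm{er}(\widehat h_T)}{128}-2 .$$
Substituting the two estimates into (3) completes the proof. □

## 3 Weighted majority for VC classes

Let $\mathcal H$ be a binary class of VC dimension at most $d$, where $1\le d\le t$. The *pattern* of $h$ on a sequence is the set of positions at which $h$ errs. Let $\Pi(T)$ be the family of patterns of $\mathcal H$ on $T$. This family has VC dimension at most $d$, so Sauer's lemma gives $\ln|\Pi(T)|\le dL$. Let $m^*(T)$ be the size of its smallest member.

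For each $u\in\Pi(T)$ choose an arbitrary $h_u\in\mathcal H$ with pattern $u$. Given a learning rate $\lambda>0$, define
$$\mu_B^T(h_u)=\frac{e^{-\lambda|u\cap B|}}{F_B(T)},\qquad F_B(T)=\sum_{u\in\Pi(T)}e^{-\lambda|u\cap B|}.$$
These are the final weights of Weighted Majority run on the examples in $B$. The experts are the patterns on all of $T$, including the positions outside $B$, and the proof depends on this choice.

**Theorem 2** *For any distribution $P$, any $r\ge0$, $\lambda>0$ and $0<\delta<1$, with probability at least $1-\delta$ every $r$-corruption $T$ of $S$ satisfies*
$$\mathrm{er}(\widehat h_T)\le\frac Ct\left(m^*(T)+d+(1+\lambda)r+\frac{\ln|\Pi(T)|}{\lambda}+\ln\frac2\delta\right).$$

We first show that doubling the number of unweighted examples multiplies the total weight by only $e^{O(d)}$ on average. Let $U_B$ be the sequence $S$ followed by the examples $Z_i'$, $i\notin B$.

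**Lemma 3** *For every $B\subseteq[t]$, we have $\mathbb E\left[F_B(U_B)/F_B(S)\right]\le4^d$.*

*Proof.* Call the positions outside $B$ *free*. Consider any sequence with $n\ge1$ free positions. Let $F$ be its total weight, and let $F_{-i}$ be the total weight after the free position $i$ is deleted. Deletion merges the pairs of patterns that differ only at $i$, and the two members of such a pair have equal weight. Thus $F_{-i}\ge F/2$, and $F-F_{-i}$ is the sum of these common weights.

A family of $k$ sets with VC dimension at most $d$ contains at most $dk$ pairs that differ in exactly one element [12]. Apply this separately to each group of patterns having the same intersection with $B$. We obtain $\sum_i(F-F_{-i})\le dF$, where the sum is over the free positions. Therefore
$$\frac1n\sum_i\frac F{F_{-i}}\le1+\frac{2d}n .$$

The sequence $U_B$ has $2k$ free positions, where $k=t-|B|$. By exchangeability, the ratio in the lemma has the same law as the ratio obtained by deleting $k$ of them, one at a time and uniformly at random. Taking successive conditional expectations bounds its mean by $\prod_{n=k+1}^{2k}(1+2d/n)\le e^{2d\ln2}$. □

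*Proof (of Theorem 2).* We verify the assumptions of Lemma 1.

Fix $v\in\Pi(U_B)$. If $h_u$ has pattern $v$ on $U_B$, then $u$ agrees with $v$ at all the uncorrupted positions of $T$. There are at most $2^r$ such $u$, and each satisfies $|u\cap B|\ge|v\cap B|-r$. So the probability that $h\sim\mu_B^T$ has pattern $v$ is at most
$$(2e^\lambda)^r\,e^{-\lambda|v\cap B|}/F_B(T).$$

Next, send each pattern in $\Pi(S)$ to the pattern on $T$ of a hypothesis realizing it. This map is at most $2^r$-to-one, and it changes weights by a factor of at most $e^{\lambda r}$. Hence $F_B(S)\le(2e^\lambda)^rF_B(T)$, and the probability above is at most
$$(2e^\lambda)^{2r}\cdot\frac{F_B(U_B)}{F_B(S)}\cdot\frac{e^{-\lambda|v\cap B|}}{F_B(U_B)} .$$
The last factor is a distribution on $\Pi(U_B)$, and its marginal $\pi_B$ on the free positions is symmetric. We take the middle factor as $R_B$. By Lemma 3, the domination required in Lemma 1 holds with $a=d\ln4$ and $b=2r(\lambda+\ln2)$.

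It remains to check (2). For each $B$, the entropy of $\mu_B^T$ equals $\lambda\,\mathbb E|u\cap B|+\ln F_B(T)$, and it is at most $\ln|\Pi(T)|$. Since $F_B(T)\ge e^{-\lambda m^*(T)}$, we have
$$\mathbb E|u\cap B|\le\tau,\qquad\text{where }\tau=m^*(T)+\frac{\ln|\Pi(T)|}\lambda .$$

For a fixed set $A\subseteq[t]$ and a uniform $B$,
$$\mathbb E\,e^{|A|/3-|A\cap B|}=\left(e^{1/3}\,\frac{1+e^{-1}}2\right)^{|A|}\le1 .$$
Fix $D$, and let $A$ range over the sets $u\cap D$ with $u\in\Pi(T)$. The logarithm of the number of these sets is at most $2\sqrt{d|D|}$. This is immediate for $|D|\le d$, and otherwise follows from Sauer's lemma and $1+\ln x\le2\sqrt x$. Jensen's inequality now gives
$$\mathbb E\max_A\big(|A|/3-|A\cap B|\big)\le2\sqrt{d|D|}.$$
Consequently
$$\sum_{i\in D}p_i=\mathbb E|u\cap D|\le3\tau+6\sqrt{d|D|},$$
and (2) holds with $N=3\tau+36d$. □

## 4 Weighted majority for large margins

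Let $\mathcal X$ be the Euclidean unit ball in any finite dimension, and let $\mathcal Y=\{-1,+1\}$. Fix a margin $\gamma$ such that $d=1/\gamma^2$ lies in $[1,t]$. For $T=((x_1,y_1),\dots,(x_t,y_t))$ let
$$m_\gamma(T)=\min_{\|u\|\le1}\big|\{i:\ y_i\,u\cdot x_i<\gamma\}\big| .$$

The VC dimension can now be arbitrarily large, so we replace the patterns by a Gaussian prior. Let $G=\mathcal N(0,\sigma^2I)$ with $\sigma^2=1/(32L)$, and set
$$m_B(w)=\big|\{i\in B:\ y_i\,w\cdot x_i<3/4\}\big| .$$
We let $\mu_B^T$ have density proportional to $e^{-\lambda m_B(w)}$ with respect to $G$. A vector $w$ predicts with the sign of $w\cdot x$.

**Theorem 4** *For any distribution $P$, any $r\ge0$, $0<\lambda\le L$ and $0<\delta<1$, with probability at least $1-\delta$ every $r$-corruption $T$ of $S$ satisfies*
$$\mathrm{er}(\widehat h_T)\le\frac Ct\left(m_\gamma(T)+d+(1+\lambda)r+\frac{dL}{\lambda}+\ln\frac2\delta\right).$$

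*Proof.* Corruption changes $m_B(w)$ by at most $r$, so $\mu_B^T\le e^{2\lambda r}\mu_B^S$. The distribution $\mu_B^S$ depends only on the clean examples in $B$, and so $\pi_B=\nu_B^S$ is symmetric. The domination in Lemma 1 therefore holds with $R_B=1$, $a=0$ and $b=2\lambda r$. It remains to prove (2). We do so with $N=36K$, where
$$K=m_\gamma(T)+d+dL/\lambda.$$

For $\xi\sim G$ and any example $(x,y)$, the Gaussian tail bound gives
$$\mathbb P(y\,\xi\cdot x\ge1/4)=\mathbb P(y\,\xi\cdot x\le-1/4)\le e^{-L}\le d/t .\tag{4}$$
The distribution $\mu_B^T$ minimizes $\lambda\,\mathbb E_\mu m_B+\mathrm{KL}(\mu\|G)$ over all $\mu$. Compare it with $\mathcal N(u/\gamma,\sigma^2I)$, where $u$ attains $m_\gamma(T)$. Under the latter, the mean of $m_B$ is at most $m_\gamma(T)+d$ by (4), and the divergence from $G$ is at most $16dL$. Using $\lambda\le L$, we conclude that
$$\mathbb E_{\mu_B^T}\,m_B\le16K\qquad\text{and}\qquad \mathrm{KL}(\mu_B^T\|G)\le17LK .$$

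Talagrand's transportation inequality [24] states that any $\mu$ can be coupled with $G$ at mean squared distance at most $2\sigma^2\,\mathrm{KL}(\mu\|G)$. For each $B$ we may therefore write $w\sim\mu_B^T$ as $w=v+\xi$, where $\xi\sim G$ and $\mathbb E\|v\|^2\le2K$. The two summands need not be independent.

Let $\phi_i(v)=\min\{1,\max\{0,\,2-4y_i\,v\cdot x_i\}\}$. Then
$$\mathbf 1\{y_i\,w\cdot x_i\le0\}\le\phi_i(v)+\mathbf 1\{y_i\,\xi\cdot x_i\le-1/4\},$$
$$\phi_i(v)\le\mathbf 1\{y_i\,w\cdot x_i<3/4\}+\mathbf 1\{y_i\,\xi\cdot x_i\ge1/4\}.$$
Take $B$ uniform, and put $s_i=-1$ for $i\in B$ and $s_i=1$ otherwise. These are independent uniform signs, and $1=2\cdot\mathbf 1\{i\in B\}+s_i$. By (4),
$$\sum_{i\in D}p_i\le d+2(16K+d)+\mathbb E\sum_{i\in D}s_i\phi_i(v).$$

The contraction principle remains valid when an arbitrary function of the parameter is added inside the supremum [22, Lemma 5]. Each $\phi_i$ is a $4$-Lipschitz function of $y_i\,v\cdot x_i$. Hence, for any $\alpha>0$,
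$$\mathbb E\sup_v\Big(\sum_{i\in D}s_i\phi_i(v)-\alpha\|v\|^2\Big)\le\mathbb E\sup_v\Big(4\,v\cdot\sum_{i\in D}s_iy_ix_i-\alpha\|v\|^2\Big)\le\frac{4|D|}\alpha .$$
It follows that $\mathbb E\sum_{i\in D}s_i\phi_i(v)\le4|D|/\alpha+2\alpha K$. For nonempty $D$, the choice $\alpha=\sqrt{|D|/K}$ yields $\sum_{i\in D}p_i\le35K+6\sqrt{K|D|}$, as required. □

## 5 Restarting an arbitrary on-line algorithm

The next conversion adapts the partition method of [18, 11], and it applies to any label set. Let $J=4r+1\le t$ and $k=\lfloor t/J\rfloor$, so that $Jk\ge t/2$. Split the first $Jk$ examples of $T$ into $J$ blocks of length $k$, and run a deterministic on-line algorithm afresh on each block. Let $\widetilde h_T$ be the vote of the $Jk$ hypotheses used for prediction, taken with equal weights.

Let $M$ be the number of mistakes made in the blocks that the adversary left untouched. This is at most the total number of mistakes observed. It is also at most $dJ$ if the algorithm has mistake bound $d$ on a class realizing $P$.

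**Theorem 5** *For any distribution $P$ and any $0<\delta<1$, with probability at least $1-\delta$ every $r$-corruption $T$ of $S$ satisfies*
$$\mathrm{er}(\widetilde h_T)\le\frac{13}t\left(M+J+\ln\frac1\delta\right).$$

*Proof.* Consider the runs on the clean sample. Let $H_i$ be the hypothesis that predicts $Z_i$, and let $\ell_i$ indicate a mistake. Given the preceding examples, $e^{-\ell_i}$ has mean $1-(1-1/e)\,\mathrm{er}(H_i)$. Thus, when the sum is taken over any fixed collection of blocks, $\exp\sum_i\big((1-1/e)\,\mathrm{er}(H_i)-\ell_i\big)$ has mean at most $1$. By Markov's inequality and a union bound, with probability at least $1-\delta$ all $2^J$ collections satisfy
$$(1-1/e)\sum_i\mathrm{er}(H_i)\le\sum_i\ell_i+J+\ln(1/\delta).$$
Apply this to the untouched blocks. Whenever $\widetilde h_T$ errs, at least $Jk/2-rk\ge t/8$ hypotheses from these blocks err as well. Hence $\mathrm{er}(\widetilde h_T)\le(8/t)\sum_i\mathrm{er}(H_i)$, and $8/(1-1/e)<13$. □

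## 6 Lower bounds

Let $\mathcal S_d$ be the class of functions on $\{0,1,2,\dots\}$ that equal $+1$ on at most $d$ points and $-1$ elsewhere. It has VC dimension $d$. It also has mistake bound $d$, since one can predict $+1$ exactly on the points already seen with that label.

A sample can miss many points of mass about $L/t$, which is the familiar reason why some consistent learners lose a logarithm [2]. Our adversary disguises such points as light positive ones. No learner can then tell them from the real positives.

**Theorem 6** *Let $t\ge d\ge1$ and $1\le r\le dL$. For every learner there are a distribution realizable by $\mathcal S_d$ and an adversary making at most $r$ changes such that, with probability more than $1/20$, the risk of the learner is at least*
$$\frac{\min\{dr,\sqrt{drL}\}}{400\,t}.$$

*Proof.* Write $E=\min\{dr,\sqrt{drL}\}$ and set
$$f=\left\lceil\sqrt{dr/L}\,\right\rceil,\qquad n=\lceil8t/L\rceil,\qquad\alpha=\frac r{100ft},\qquad\beta=\frac{1-(d+f)\alpha}n .$$
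Then $1\le f\le d$, $fL\ge E$ and $E/2\le dr/f\le E$. Since $E\le dL\le t$, we have $(d+f)\alpha\le1/50$. Since $n\le9t/L$, it follows that $L/(10t)\le\beta\le L/(8t)\le1/8$.

Draw a uniform $d$-element subset $W$ of $[d+n]$, and define a distribution $P_W$ as follows.

- Each point of $W$ has mass $\alpha$ and label $+1$.
- Each of the other $n$ points of $[d+n]$ has mass $\beta$ and label $-1$.
- The point $0$ has mass $f\alpha$ and label $-1$.

Let $V$ be the set of points of $[d+n]\setminus W$ that do not occur in $S$. Using $t=de^{L-1}$ and $e^{x-1}\ge x$, we find
$$\mathbb E|V|=n(1-\beta)^t\ge\frac{8t}L\,e^{-L/4}=\frac{8d}L\,e^{3L/4-1}\ge6d .$$
The events that two given points are missing are negatively correlated, so $\mathrm{Var}\,|V|\le\mathbb E|V|$. Chebyshev's inequality gives $\mathbb P(|V|\ge f)\ge19/25$.

We first ignore the budget $r$. When $|V|\ge f$, the adversary draws a uniform $f$-element subset $Q$ of $V$. It then replaces each occurrence of $(0,-1)$ by $(x,+1)$, with $x$ drawn uniformly and independently from $Q$.

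Consider a sequence $T$ with $j$ positive examples, all in $W\cup Q$, whose negative examples occupy $k$ distinct points of $[d+n]\setminus(W\cup Q)$. The probability that the attack takes place and produces $(W,Q,T)$ is
$$\binom{d+n}d^{-1}\alpha^j\,\beta^{t-j}\binom{n-k}f^{-1}.$$
No other sequences can be produced. Both this expression and the conditions on $T$ depend on $(W,Q)$ only through $W\cup Q$. Hence, given that the attack takes place, and given $T$, $W\cup Q$ and the learner's randomness, $Q$ is a uniform $f$-element subset of $W\cup Q$.

Let $A$ be the set of points of $W\cup Q$ on which the learner predicts $+1$. There are two cases.

- If $|A|\le d/2$, the learner errs on at least $d/2$ points of $W$. Its risk is then at least $d\alpha/2\ge E/(400t)$.
- If $|A|>d/2$, the variable $|A\cap Q|$ has mean at least $f/4$ and never exceeds $f$. So it is at least $f/8$ with probability at least $1/7$. The risk is then at least $f\beta/8\ge E/(80t)$.

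Finally, the number of occurrences of $0$ in $S$ has mean $r/100$, so it exceeds $r$ with probability at most $1/100$. In that event, and when $|V|<f$, the actual adversary leaves $S$ unchanged. The risk is therefore at least $E/(400t)$ with probability at least $\frac{19}{25}\cdot\frac17-\frac1{100}>\frac1{20}$. This holds on average over $W$, and hence for some $W$. □

We now allow many labels. The instances are finite sets $x$ of positive integers. For each set $W$ of at most $d$ positive integers, let $h_W(x)$ be the smallest element of $x\cap W$, or $0$ if there is none. Call this class $\mathcal M_d$. It has mistake bound $d$: if one predicts with $h_K$, where $K$ is the set of nonzero labels seen so far, then every mistake reveals a new element of $W$.

**Theorem 7** *Let $t,d,r\ge1$. For every learner there are a distribution realizable by $\mathcal M_d$ and an adversary making at most $r$ changes such that, with probability more than $1/5$, the risk of the learner is at least $\min\{1/16,\ dr/(80t)\}$.*

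*Proof.* Let $n=d+2^{t+3}$ and $q=\min\{1/(d+1),\,r/(10t)\}$. Draw a uniform $d$-element subset $W$ of $[n]$. Under $P_W$, the example is $(\emptyset,0)$ with probability $1-dq$. Otherwise it is $(\{y\}\cup R,\,y)$, where $y$ is uniform in $W$ and $R$ is a uniform subset of $[n]\setminus W$.

We again ignore the budget at first. The adversary marks each occurrence of $(\emptyset,0)$ independently with probability $q/(1-dq)$. For each marked position it draws a new uniform set $R\subseteq[n]\setminus W$. Let $V$ consist of the elements of $[n]\setminus W$ that lie in none of the sets $R$, old or new. Then $\mathbb P(V=\emptyset)\le(1-2^{-t})^{n-d}\le e^{-8}$. If $V$ is nonempty, the adversary draws $v$ uniformly from $V$ and writes $(\{v\}\cup R,\,v)$ at each marked position.

Put $W^+=W\cup\{v\}$. Suppose that $T$ has $j$ examples other than $(\emptyset,0)$, that their labels lie in $W^+$, and that their sets $R_i=x_i\setminus\{y_i\}$ avoid $W^+$. The probability of producing $(W,v,T)$ is
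$$\binom nd^{-1}\big(1-(d+1)q\big)^{t-j}\,\big(q2^{d-n}\big)^j\,\Big(n-d-\big|\textstyle\bigcup_iR_i\big|\Big)^{-1},$$
and no other sequences can be produced. Thus, given that the attack takes place, and given $T$, $W^+$ and the learner's randomness, $v$ is uniform in $W^+$.

Consider the instances $\{y,y'\}\cup R$, where $y,y'$ are distinct elements of $W^+$ and $R\subseteq[n]\setminus W^+$. If $v=y$, such an instance has label $y'$ and mass $q2^{d-n}$. If $v=y'$, it has label $y$ and the same mass. The learner is wrong in at least one of these two cases.

Each pair $\{y,y'\}$ accounts for $2^{n-d-1}$ instances. So the part of the risk due to all these instances has mean at least
$$\frac1{d+1}\binom{d+1}2\frac q2=\frac{dq}4 .$$
This part never exceeds $dq/2$. It is therefore at least $dq/8\ge\min\{1/16,\,dr/(80t)\}$ with probability at least $1/3$.

The number of marked positions has mean at most $r/10$, so it exceeds $r$ with probability at most $1/10$. Since $(1-e^{-8})/3-1/10>1/5$, we conclude as in Theorem 6. □

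## 7 Applications

For a family of distributions, the *minimax risk* is the infimum of the numbers $\varepsilon$ for which some learner has risk at most $\varepsilon$ with probability at least $1-\delta$, for every distribution in the family and every adversary making at most $r$ changes.

**Theorem 8** *Let $t\ge d\ge1$, $0\le r\le t$ and $0<\delta\le1/20$, and let $\Phi$ be given by (1).*

*(a) For every binary class of VC dimension at most $d$, the minimax risk over realizable distributions is at most $C\Phi$. For the class $\mathcal S_d$, whose VC dimension and mistake bound are both $d$, it is at least $c\Phi$.*

*(b) For distributions on the unit ball that a unit vector separates with margin $\gamma=1/\sqrt d$, the minimax risk is at most $C\Phi$ in every dimension. If $d\ge10$ and the dimension is large enough, depending on $t$, it is at least $c\Phi$.*

*Proof.* We begin with the upper bounds. In these settings $m^*(T)\le r$ and $m_\gamma(T)\le r$, respectively. Apply Theorem 2 or Theorem 4 with $\lambda=\min\{L,\sqrt{dL/r}\}$, which is $L$ when $r=0$. This gives the bound
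$$\frac Ct\left(d+r+\sqrt{drL}+\ln\frac2\delta\right).\tag{5}$$

To obtain the term $dr$, take $J=4r+1$ blocks of length $k=\lfloor t/J\rfloor$. We may assume $k\ge d$, since otherwise $d(r+1)/t$ exceeds a positive constant. Run the rule for $r=0$ on each block and output the vote of the $J$ results.

Let $g_1,\dots,g_J$ be the results on the clean blocks. The rule does not depend on $\delta$. So by (5) the independent variables $X_j=k\,\mathrm{er}(g_j)/C-d$ satisfy $\mathbb P(X_j>x)\le2e^{-x}$, and hence $\mathbb E\,e^{X_j/2}\le3$. Therefore $\sum_jX_j\le3J+2\ln(1/\delta)$ with probability at least $1-\delta$.

Whenever the vote errs, at least $J/2-r\ge J/4$ of the $g_j$ err. Its risk is thus at most $(4/J)\sum_j\mathrm{er}(g_j)$, which is $O\big((d(r+1)+\ln(1/\delta))/t\big)$. The better of the two rules attains $C\Phi$.

For the lower bound in (a) it suffices to obtain each term of the numerator of (1) separately. Theorem 6 gives the third term when $1\le r\le dL$. For other values of $r$ that term is at most $r$. The remaining terms are classical, and we recall the arguments. In each of them the unassigned mass is placed on $(0,-1)$.

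- Give $d$ points mass $1/(2t)$ each and independent uniform labels. Each point is missed with probability at least $1/2$. The risk on these points has mean at least $d/(8t)$ and is at most $d/(2t)$. So it is at least $d/(16t)$ with probability at least $1/7$.
- Give one point a uniform label and mass $q=r/(2t)$. With probability at least $1/2$ the adversary can replace all its occurrences by $(0,-1)$. So the risk is at least $q$ with probability at least $1/4$.
- Give one point a uniform label and mass $q=\min\{1/2,\ln(1/\delta)/(4t)\}$. It is missed with probability at least $e^{-2qt}\ge\sqrt\delta$. So the risk is at least $q$ with probability at least $\sqrt\delta/2>\delta$.

For the lower bound in (b), use the same constructions with $d'=\lfloor(d-2)/8\rfloor\ge d/18$ in place of $d$. They involve finitely many points. Represent the point $j$ by $(e_*+e_j)/\sqrt2$, where $e_*,e_0,e_1,\dots$ are orthonormal. If $W$ is the set of positive points, the unit vector in the direction $-e_*+2\sum_{j\in W}e_j$ has margin at least $(8d'+2)^{-1/2}\ge\gamma$. Replacing $d$ by $d'$ decreases $\Phi$ by a factor of at most $18$. □

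At constant confidence, the numerator of (1) stays of order $d$ exactly when $r=O(1+d/L)$. This is the amount of tampering that the on-line rate $d/t$ withstands. When $r=d\ge\sqrt L$, the minimax risk is of order $d\sqrt L/t$, which is a factor $\sqrt L$ away from each of the two classical bounds. In particular, no learner can extend the Perceptron guarantee to a bound of the form $O((1/\gamma^2+r)/t)$.

Our second application concerns arbitrary label sets.

**Theorem 9** *Let $t\ge d\ge1$, $0\le r\le t$ and $0<\delta\le1/20$. The supremum of the minimax risk over realizable distributions, taken over all classes with mistake bound $d$ and any number of labels, is within constant factors of*
$$\min\left\{1,\ \frac{d(r+1)+\ln(1/\delta)}t\right\}.$$

*Proof.* The upper bound is Theorem 5 with $M\le dJ$, and it is trivial when $J>t$. The term $dr$ of the lower bound comes from Theorem 7, and the other terms come from Theorem 8(a). □

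The distributions used in Theorem 7 are linearly separable. Let $\psi(x,y)=e_y$ if $y\in x\cup\{0\}$, and $\psi(x,y)=0$ otherwise. On the support of $P_W$, the vector $u=e_0+2\sum_{y\in W}e_y$ gives the correct label a score $u\cdot\psi(x,y)$ that exceeds every other score by at least $1$. Since $\|u\|^2=4d+1$, the multiclass Perceptron [7] makes $O(d)$ mistakes.

Thus, for multiclass linear prediction with margin $\gamma$ and unrestricted numbers of labels and features, an adaptive contamination rate of order $\gamma^2$ already forces constant risk. Oblivious contamination at rate $\eta$ costs only $2\eta+o(1)$ as $t$ grows, because a mistake bound yields a compression scheme and hence an agnostic learner [9].

Three questions remain open. We do not know how to attain (5) efficiently in general. The empirical losses in Theorems 2, 4 and 5 carry a constant larger than one, so the optimal excess risk for noisy data is not determined. Finally, Theorem 7 uses exponentially many labels in $t$, and the rate for intermediate numbers of labels is not settled here.

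## Footnotes

¹ Allowing the adversary to reorder the sample does not affect the minimax risk. After the learner applies a uniform random permutation, its input is again an $r$-corruption of an i.i.d. sample.

## References

[1] I. Aden-Ali, M. M. Høgsgaard, K. G. Larsen, and N. Zhivotovskiy. Majority-of-three: the simplest optimal learner? In *COLT*, 2024.

[2] P. Auer and R. Ortner. A new PAC bound for intersection-closed concept classes. *Machine Learning*, 66, 2007.

[3] G. Blanc and G. Valiant. Adaptive and oblivious statistical adversaries are equivalent. In *STOC*, 2025.

[4] N. H. Bshouty, N. Eiron, and E. Kushilevitz. PAC learning with nasty noise. *Theoretical Computer Science*, 288(2), 2002.

[5] O. Catoni. *PAC-Bayesian Supervised Classification*. IMS Lecture Notes, vol. 56, 2007.

[6] N. Cesa-Bianchi, A. Conconi, and C. Gentile. On the generalization ability of on-line learning algorithms. In *NIPS*, 2001.

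[7] M. Collins. Discriminative training methods for hidden Markov models: theory and experiments with Perceptron algorithms. In *EMNLP*, 2002.

[8] A. Daniely, S. Sabato, S. Ben-David, and S. Shalev-Shwartz. Multiclass learnability and the ERM principle. *JMLR*, 16, 2015.

[9] O. David, S. Moran, and A. Yehudayoff. Supervised learning through the lens of compression. In *NIPS*, 2016.

[10] S. Hanneke. The optimal sample complexity of PAC learning. *JMLR*, 17, 2016.

[11] S. Hanneke, A. Karbasi, M. Mahmoody, I. Mehalel, and S. Moran. On optimal learning under targeted data poisoning. In *NeurIPS*, 2022.

[12] D. Haussler, N. Littlestone, and M. K. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 115(2), 1994.

[13] M. Kearns and M. Li. Learning in the presence of malicious errors. *SIAM Journal on Computing*, 22(4), 1993.

[14] A. R. Klivans, K. Stavropoulos, S. Tikhonov, and A. Vasilyan. Efficient robust learning at the information-theoretic limit. arXiv:2609.17655, 2026.

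[15] K. G. Larsen. Bagging is an optimal PAC learner. In *COLT*, 2023.

[16] K. G. Larsen, C. Pabbaraju, and A. Shetty. Learning with monotone adversarial corruptions. Preprint, 2026.

[17] T. Lechner, A. Bie, and G. Kamath. On the learnability of distribution classes with adaptive adversaries. In *ICML*, 2025.

[18] A. Levine and S. Feizi. Deep partition aggregation: provable defenses against general poisoning attacks. In *ICLR*, 2021.

[19] N. Littlestone. From on-line to batch learning. In *COLT*, 1989.

[20] N. Littlestone and M. K. Warmuth. The weighted majority algorithm. *Information and Computation*, 108(2), 1994.

[21] M. E. Mathiasen, J. Qian, and N. Zhivotovskiy. An optimal agnostic PAC algorithm. arXiv:2608.06363, 2026.

[22] R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *JMLR*, 4, 2003.

[23] H. U. Simon. An almost optimal PAC algorithm. In *COLT*, 2015.

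[24] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*, 6(3), 1996.

[25] V. N. Vapnik. *Statistical Learning Theory*. Wiley, 1998.
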